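# A SHORT PROOF OF C-STATIONARITY FOR INVERSE COEFFICIENT PROBLEMS IN ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares identification of a scalar diffusion coefficient in the obstacle problem, with pointwise bounds and $H^1$-regularization, is studied. A theorem of Hintermüller states that limits of solutions of smoothed penalty problems are C-stationary. A short and self-contained proof is given. The three orthogonality relations are read off from one pointwise inequality, which says that the penalty function lies above its tangents. The limits involving the coefficient are taken by dominated convergence. Neither a decomposition of the domain nor higher integrability of gradients is used. The argument applies on bounded Lipschitz domains of any dimension and to any nonnegative, square integrable shift in the penalty term.

**Key words.** C-stationarity, obstacle problem, parameter identification, penalization, variational inequality

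**AMS subject classifications.** 35R30, 49J40, 49K20, 90C33

## 1. Introduction.

The pressure in a lubricating film solves an obstacle problem whose diffusion coefficient depends on the film thickness. Recovering the thickness from pressure measurements is a typical inverse coefficient problem for a variational inequality (VI). Its least-squares formulation is a mathematical program with complementarity constraints. The usual constraint qualifications fail for such programs, and one works with weaker first order concepts such as C-stationarity [9].

A classical route to these conditions is to replace the VI by a smooth semilinear equation and to pass to the limit in the resulting optimality system. See [2, 6, 7, 10] for controls in the source term and [4, 5, 11] for controls in the coefficient. For a scalar coefficient with pointwise bounds and $H^1$-regularization, in dimension $n\le2$, Hintermüller [5, Thm. 2.1] showed that limits of solutions of the smoothed problems are C-stationary. This is the theorem we reprove.

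Two difficulties have to be overcome.

(i) Three products of primal and dual variables must vanish in the limit, although the penalty parameter blows up. In [5] the products are estimated one after another. Each is treated separately on the set where the smoothed penalty function is quadratic and on the set where it is linear. Here all three estimates follow from the single inequality (2.8), which holds on the whole domain.

(ii) The coefficient multiplies the gradients of the state and of the adjoint state, and it does not converge uniformly. In [5] the dependence on the coefficient is controlled by $W^{1,r}$-estimates with $r>2$. Here the pointwise bounds and dominated convergence suffice.

The intermediate nonsmooth penalty problem of [5] is not needed either. As a by-product, the result holds on bounded Lipschitz domains of any dimension, for a positive $C^1$ coefficient function, and without the requirement that the shift in the penalty term make the penalized states feasible.

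The ingredients have a history. The closest argument known to us is due to Alphonse and Wachsmuth [1], who study the Laplacian with a varying source term and obtain much finer information by means of capacity theory. The tangent inequality is their Lemma 3.2. In the proof of their Proposition 3.3 they split the domain into three sets and apply the inequality on one of them to obtain one orthogonality relation. Inequalities comparing a penalty function with its derivative are also assumed by Simon and Wollner [11]. They treat matrix-valued coefficients without $H^1$-regularization, using H-convergence and $W^{1,r}$-estimates. The shifted penalty is that of [4, 7]. The bound (2.6) on the constraint violation follows Schiela and Wachsmuth [10, Lemma 2.3], see also [1, Remark 2.13], and the energy estimate for the adjoint state is the one used in [5]. Our contribution is to apply the tangent inequality globally, in a form which bounds both multipliers at once, and to combine it with an elementary treatment of the coefficient.

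Section 2 contains the setting, the proof and the theorem. The optimality condition of the smoothed problem, for which [5] refers to abstract multiplier theory, is proved directly in Appendix A. Appendix B is not needed for the theorem. It shows that the convergence hypothesis of the theorem can always be met.

## 2. C-stationarity from a tangent inequality.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$, and $v^-:=\max(0,-v)$. The identification problem is

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize } J(y,u):=\tfrac12\|y-y_m\|^2+\tfrac\alpha2\|u\|_{H^1}^2\\
&\text{subject to } u\in U_{\rm ad},\quad y\in K,\quad a(y,v-y;u)\ge(f(u),v-y)\quad\forall v\in K,
\end{aligned}
$$

where

$$
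U_{\rm ad}:=\{u\in H^1(\Omega):\epsilon_l\le u\le\epsilon_u\text{ a.e.}\},\qquad K:=\{v\in H_0^1(\Omega):v\ge0\text{ a.e.}\},
$$

$$
a(y,v;u):=\int_\Omega c(u)\nabla y\cdot\nabla v\,dx,\qquad f(u):=Bu+g.
$$

We assume that $\alpha>0$, $0<\epsilon_l<\epsilon_u$ and $y_m,g\in L^2(\Omega)$, that $B:H^1(\Omega)\to L^2(\Omega)$ is linear and bounded, and that $c\in C^1([\epsilon_l,\epsilon_u])$ with $c\ge\epsilon_c>0$. The derivative of $a$ with respect to $u$ in a bounded direction $h$ is

$$
a_u(y,p;u)h:=\int_\Omega c'(u)\,h\,\nabla y\cdot\nabla p\,dx.
$$

All limits involving the coefficient rest on the following fact. If $b_k\to b$ a.e. with $\sup_k\|b_k\|_{L^\infty}<\infty$, and if $\xi_k\to\xi$ strongly and $\eta_k\rightharpoonup\eta$ weakly in $L^2$, then

$$
(b_k\xi_k,\eta_k)\to(b\xi,\eta).\tag{2.1}
$$

Indeed, $\|b_k\xi_k-b\xi\|\le\|b_k\|_{L^\infty}\|\xi_k-\xi\|+\|(b_k-b)\xi\|\to0$ by dominated convergence.

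As in [5], the max-function is smoothed by

$$
m_\epsilon(s):=\begin{cases}0&\text{for } s<-\epsilon/2,\\ \frac1{2\epsilon}(s+\frac\epsilon2)^2&\text{for }|s|\le\epsilon/2,\\ s&\text{for } s>\epsilon/2.\end{cases}
$$

We only use that $m_\epsilon$ is convex and of class $C^1$, with

$$
0\le m_\epsilon'\le1,\qquad m_\epsilon(s)\ge\max(0,s),\qquad m_\epsilon(-\epsilon/2)=0.\tag{2.2}
$$

Fix any shift $\bar\lambda\in L^2(\Omega)$ with $\bar\lambda\ge0$. For $\gamma,\epsilon>0$, problem $(\mathrm P_{\gamma,\epsilon})$ consists in minimizing $J$ over $H_0^1(\Omega)\times U_{\rm ad}$ subject to

$$
a(y,v;u)=(f(u)+\lambda,v)\quad\forall v\in H_0^1(\Omega),\qquad\lambda:=m_\epsilon(\bar\lambda-\gamma y).\tag{2.3}
$$

For given $u$, this is the Euler equation of a continuous, strictly convex and coercive functional, so it has exactly one solution $y=y_{\gamma,\epsilon}(u)$. Put $\theta:=m_\epsilon'(\bar\lambda-\gamma y)$, a function with values in $[0,1]$. By the Lax–Milgram lemma there is a unique adjoint state $p\in H_0^1(\Omega)$ with

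$$
a(p,v;u)+(\mu,v)=(y_m-y,v)\quad\forall v\in H_0^1(\Omega),\qquad\mu:=\gamma\theta p.\tag{2.4}
$$

If $(y,u)$ solves $(\mathrm P_{\gamma,\epsilon})$, then by Theorem A.1

$$
\alpha(u,w-u)_{H^1}+a_u(y,p;u)(w-u)-(B(w-u),p)\ge0\quad\forall w\in U_{\rm ad}.\tag{2.5}
$$

Now let $\gamma_k\to\infty$ and $\epsilon_k\to0$, and let $(y_k,u_k)$ be solutions of $(\mathrm P_{\gamma_k,\epsilon_k})$ with $y_k\to y^*$ strongly in $H_0^1(\Omega)$ and $u_k\rightharpoonup u^*$ weakly in $H^1(\Omega)$. Let $\lambda_k,p_k,\mu_k$ be given by (2.3) and (2.4). The proof has three steps. In the first two we drop the index $k$, and $\beta$ stands for constants which do not depend on it.

*First step: one test function for each equation.* We take $v=y^-$ in (2.3). Since $\lambda\ge\bar\lambda-\gamma y$,

$$
0\ge a(y,y^-;u)=(f(u)+\lambda,y^-)\ge(f(u)+\bar\lambda,y^-)+\gamma\|y^-\|^2,
$$

and therefore

$$
\gamma\|y^-\|\le\|(f(u)+\bar\lambda)^-\|\le\beta.\tag{2.6}
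$$

Next we take $v=p$ in (2.4). Since $\theta^2\le\theta$, Poincaré's inequality gives

$$
\epsilon_c\|\nabla p\|^2+\gamma\|\theta p\|^2\le a(p,p;u)+(\mu,p)=(y_m-y,p)\le\beta\|\nabla p\|.
$$

Hence

$$
\|\nabla p\|\le\beta,\qquad\|\theta p\|\le\beta\gamma^{-1/2},\qquad(\mu,p)=\gamma\int_\Omega\theta p^2\,dx\ge0.\tag{2.7}
$$

*Second step: the tangent inequality.* The tangent to $m_\epsilon$ at $s$ lies below the graph at the point $-\epsilon/2$, where $m_\epsilon$ vanishes. This means that $m_\epsilon(s)\le m_\epsilon'(s)(s+\epsilon/2)$ for all $s\in\mathbb R$. Inserting $s=\bar\lambda-\gamma y$ and $y=|y|-2y^-$, we obtain

$$
\boxed{\ \lambda+\gamma\theta|y|\le\theta r\quad\text{a.e. in }\Omega,\qquad r:=\bar\lambda+\tfrac\epsilon2+2\gamma y^-.\ }\tag{2.8}
$$

By (2.6) we have $\|r\|\le\beta$. Both terms on the left of (2.8) are nonnegative, so each is at most $\theta r\le r$. In particular $\gamma\lambda|y|\le r\,\gamma\theta|y|\le r^2$, and thus

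$$
\|\lambda\|\le\beta,\qquad\|\lambda y\|_{L^1}\le\beta\gamma^{-1}.\tag{2.9}
$$

Multiplying (2.8) by $|p|$ gives $|\lambda p|+|\mu y|\le r\,\theta|p|$. Together with (2.7) this yields

$$
\|\lambda p\|_{L^1}+\|\mu y\|_{L^1}\le\|r\|\,\|\theta p\|\le\beta\gamma^{-1/2}.\tag{2.10}
$$

*Third step: the limit.* By (2.4) and (2.7), $\{\mu_k\}$ is bounded in $H^{-1}(\Omega)$. In view of (2.7), (2.9) and Rellich's theorem, we may pass to a subsequence along which

$$
u_k\to u^*\text{ a.e.},\qquad\lambda_k\rightharpoonup\lambda^*\text{ in }L^2(\Omega),\qquad\mu_k\rightharpoonup\mu^*\text{ in }H^{-1}(\Omega),
$$

and $p_k\to p^*$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Then $u^*\in U_{\rm ad}$ and $\lambda^*\ge0$, and (2.6) gives $y^*\ge0$. By (2.1) with $b_k=c(u_k)$ and $\xi_k=\nabla v$, equations (2.3) and (2.4) pass to the limit. Since $y_k$ converges strongly in $H_0^1(\Omega)$, (2.9) and (2.10) give

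$$
(\lambda^*,y^*)=\lim(\lambda_k,y_k)=0,\qquad\langle\mu^*,y^*\rangle=\lim(\mu_k,y_k)=0.
$$

It remains to consider the three terms of (2.5) for fixed $w\in U_{\rm ad}$. For the first, weak lower semicontinuity of the norm gives

$$
\limsup\,(u_k,w-u_k)_{H^1}\le(u^*,w-u^*)_{H^1}.
$$

The second converges by (2.1) with $b_k=c'(u_k)(w-u_k)$, $\xi_k=\nabla y_k$ and $\eta_k=\nabla p_k$. The third converges because $B(w-u_k)$ converges weakly and $p_k$ strongly in $L^2(\Omega)$. So (2.5) holds in the limit as well.

Finally, (2.7) and (2.10) hold for every $k$, not only along the subsequence. They give the last line of the following theorem, whose proof is now complete.

**THEOREM 2.1.** *Let the data be as above, and let $\gamma_k\to\infty$ and $\epsilon_k\to0$. Suppose that solutions $(y_k,u_k)$ of $(\mathrm P_{\gamma_k,\epsilon_k})$ converge to $(y^*,u^*)$, strongly in $H_0^1(\Omega)$ in the first component and weakly in $H^1(\Omega)$ in the second. Then $u^*\in U_{\rm ad}$, and a subsequence of $\{(p_k,\mu_k,\lambda_k)\}$ converges weakly in $H_0^1(\Omega)\times H^{-1}(\Omega)\times L^2(\Omega)$ to a triple $(p^*,\mu^*,\lambda^*)$ satisfying*

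$$
\begin{aligned}
&a(y^*,v;u^*)-(\lambda^*,v)-(f(u^*),v)=0&&\forall v\in H_0^1(\Omega),\\
&y^*\in K,\qquad(\lambda^*,y^*)=0,\qquad(\lambda^*,v)\ge0&&\forall v\in K,\\
&(y^*-y_m,v)+a(p^*,v;u^*)+\langle\mu^*,v\rangle=0&&\forall v\in H_0^1(\Omega),\\
&\alpha(u^*,w-u^*)_{H^1}+a_u(y^*,p^*;u^*)(w-u^*)-(B(w-u^*),p^*)\ge0&&\forall w\in U_{\rm ad},\\
&\langle\mu^*,y^*\rangle=0.
\end{aligned}
$$

*Moreover, along the whole sequence,*

$$
\lim_{k\to\infty}(\lambda_k,p_k)=0,\qquad\liminf_{k\to\infty}(\mu_k,p_k)\ge0.
$$

Weak convergence in $L^2(\Omega)$ implies weak convergence in $H^{-1}(\Omega)$, so this contains [5, Thm. 2.1]. We add two comments on the comparison.

The first concerns the shift. In [5] it is required that $\bar\lambda\ge f(u)^-$ for all $u\in U_{\rm ad}$. In that case (2.6) gives $y_k\ge0$, and $r$ is simply $\bar\lambda+\epsilon/2$. Such a shift need not exist, however. For the source term $f(u)=\partial u/\partial x_2$ of the lubrication example in [5], the admissible coefficients

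$$
w_j=\tfrac12(\epsilon_l+\epsilon_u)+\tfrac12(\epsilon_u-\epsilon_l)\sin(jx_2)
$$

satisfy $\|f(w_j)^-\|\to\infty$. Theorem 2.1 covers this source term too.

The second concerns notation. In [5] the inequality for $u^*$ is written as a pairing of $H^1(\Omega)'$ with $H^1(\Omega)$. Only the bounded directions $w-u^*$ occur, and on these the pairing is the expression above. For completeness we check that $a_u(y^*,p^*;u^*)$ does extend to an element of $H^1(\Omega)'$ if $n\le3$. In these dimensions, an $H_0^1$-solution of a uniformly elliptic equation in divergence form with bounded coefficients and right hand side in $L^2(\Omega)$ is bounded [3, Thm. 8.15]. Hence $y^*\in L^\infty(\Omega)$. For $h\in H^1(\Omega)\cap L^\infty(\Omega)$, testing the state equation with $h^2y^*$ gives

$$
\epsilon_c\|h\nabla y^*\|^2\le\|y^*\|_{L^\infty}\Big(\|f(u^*)+\lambda^*\|\,\|h\|_{L^4}^2+2\|c\|_{\infty}\|\nabla h\|\,\|h\nabla y^*\|\Big).
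$$

Since $H^1(\Omega)\subset L^4(\Omega)$, it follows that $\|h\nabla y^*\|\le\beta\|h\|_{H^1}$. Thus $|a_u(y^*,p^*;u^*)h|\le\beta\|h\|_{H^1}$, and the extension exists by density.

## Appendix A. Optimality condition for the smoothed problem.

We use the usual difference quotient argument. The parameters $\gamma$ and $\epsilon$ are fixed.

**THEOREM A.1.** *If $(y,u)$ solves $(\mathrm P_{\gamma,\epsilon})$ and $p$ solves (2.4), then (2.5) holds.*

*Proof.* Let $w\in U_{\rm ad}$ and $h:=w-u$. For $0<t\le1$ set $u_t:=u+th\in U_{\rm ad}$, $y_t:=y_{\gamma,\epsilon}(u_t)$ and $z_t:=(y_t-y)/t$. Subtracting the two state equations and dividing by $t$, we get

$$
a(z_t,v;u_t)+(d_tz_t,v)=(Bh,v)-(c_t\nabla y,\nabla v)\quad\forall v\in H_0^1(\Omega),\tag{A.1}
$$

where

$$
c_t:=\frac{c(u_t)-c(u)}t,\qquad d_t:=\gamma\int_0^1m_\epsilon'\big(\bar\lambda-\gamma y-\tau\gamma(y_t-y)\big)\,d\tau.
$$

The functions $c_t$ are uniformly bounded and $0\le d_t\le\gamma$. The choice $v=z_t$ therefore shows that $\{z_t\}$ is bounded in $H_0^1(\Omega)$. Along a suitable sequence $t\to0$ we then have $z_t\rightharpoonup z$ in $H_0^1(\Omega)$ and $y_t\to y$ a.e., and hence $d_t\to\gamma\theta$ and $c_t\to c'(u)h$ a.e.

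We take $v=p$ in (A.1), pass to the limit by (2.1), and use (2.4) with $v=z$. This gives

$$
(y_m-y,z)=a(z,p;u)+(\gamma\theta z,p)=(Bh,p)-a_u(y,p;u)h.
$$

On the other hand, minimality of $(y,u)$ implies

$$
0\le\lim\frac{J(y_t,u_t)-J(y,u)}t=(y-y_m,z)+\alpha(u,h)_{H^1}.
$$

The two relations together are (2.5). $\square$

## Appendix B. Existence and convergence of smoothed solutions.

The bound on $\lambda$ in (2.9) also replaces the $W^{1,r}$-estimates in the convergence analysis which precedes the theorem in [5]. For $u\in U_{\rm ad}$, let $y(u)$ denote the unique solution of the VI in (P); see [8].

**THEOREM B.1.** *Each problem $(\mathrm P_{\gamma,\epsilon})$ has a solution. If $(y_k,u_k)$ solves $(\mathrm P_{\gamma_k,\epsilon_k})$, where $\gamma_k\to\infty$ and $\epsilon_k\to0$, then a subsequence converges as required in Theorem 2.1, and its limit solves (P).*

*Proof.* Consider first any $H^1$-bounded sequence $\{u_k\}\subset U_{\rm ad}$, any $\gamma_k>0$ and any bounded sequence $\epsilon_k>0$. Put $y_k:=y_{\gamma_k,\epsilon_k}(u_k)$. The derivations of (2.6) and (2.9) use nothing more than this. Thus $\{f(u_k)+\lambda_k\}$ is bounded in $L^2(\Omega)$, and by (2.3) $\{y_k\}$ is bounded in $H_0^1(\Omega)$. Along a subsequence, $u_k\to u$ weakly in $H^1(\Omega)$ and a.e., and $y_k\to y$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. By (2.3) and (2.1),

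$$
\epsilon_c\|\nabla(y_k-y)\|^2\le(f(u_k)+\lambda_k,y_k-y)-a(y,y_k-y;u_k)\to0,
$$

so $y_k\to y$ strongly in $H_0^1(\Omega)$.

For fixed $\gamma$ and $\epsilon$ we apply this to a minimizing sequence. The limit satisfies (2.3), because $m_\epsilon$ is Lipschitz continuous. It is optimal because $J$ is weakly lower semicontinuous.

Now let $\gamma_k\to\infty$ and $\epsilon_k\to0$. The first two lines of the system in Theorem 2.1 were derived from (2.3), (2.6) and (2.9) alone. They therefore hold for the limit $(y,u)$, and they imply $y=y(u)$. In particular, $y_{\gamma_k,\epsilon_k}(w)\to y(w)$ for every fixed $w\in U_{\rm ad}$. If $(y_k,u_k)$ is optimal, then

$$
J(y_k,u_k)\le J(y_{\gamma_k,\epsilon_k}(w),w)\to J(y(w),w).
$$

Hence $\{u_k\}$ is bounded in $H^1(\Omega)$, and the first part of the proof provides a convergent subsequence. Its limit satisfies $y=y(u)$ and $J(y,u)\le J(y(w),w)$ for all $w\in U_{\rm ad}$. $\square$
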